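# Short Proofs of the Guarantees for Active Intervention Design in Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing experiments that steer a system to a prescribed state is a recurring task in biology and engineering. For linear causal models, Zhang, Cammarata, Squires, Sapsis and Uhler proposed the causal integrated variance (CIV) acquisition function and supported it with two theorems: a mutual information bound and a consistency theorem. Here we give short, self-contained proofs of both. The first follows, with the original constant, from Jensen's inequality applied to one test function. The second follows from the law of large numbers and a rescaling, without computing a gradient or a Hessian. As a separate complement, we show that for known noise variances the original constant in the information bound is zero on the unit sphere, and that it can be replaced by $1/21$.

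## 1 Introduction

When experiments are expensive, as in genetic perturbation screens, each new intervention should be chosen in light of the data already collected. Active learning does this by optimizing an acquisition function. The CIV function of Zhang et al. [1] is designed for finding an intervention that moves the mean of a causal system to a given target.

Two theorems form the theoretical basis of CIV. The first compares variance reduction with mutual information. Its proof in [1] combines a Gaussian comparison inequality, an identity for correlations, an invertible change of variables and the data processing inequality. The second gives the decay rates of CIV and its first two derivatives. Its proof invokes the Bernstein–von Mises theorem and then differentiates the Sherman–Morrison formula twice. We know of no other proofs of these theorems. Earlier work on the tools involved is reviewed in Supplementary Information D.

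We simplify the analysis in two ways. (1) The information bound needs only the moment generating function of a Gaussian, so the comparison inequality can be dropped. (2) After rescaling, CIV is a smooth function of $1/t$ that ignores the candidate intervention at $1/t=0$, and this gives all the derivative bounds at once. No result of [1] is used.

## 2 Problem Setup

Fix a known directed acyclic graph on $p$ nodes, with parent sets $\mathrm{pa}(i)$. Under a shift intervention $a\in\mathbb R^p$, the state $x\in\mathbb R^p$ satisfies
$$x=Bx+a+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0,$$
where $B_{ik}=0$ unless $k\in\mathrm{pa}(i)$. We write $B_i$ for the column vector of unknown weights on the edges into $i$. A target mean $\mu^*$ is attained by the optimal intervention $a^*=(I-B)\mu^*$.

In each round the learner picks an intervention from the unit sphere $\mathcal A$ and receives $n$ samples. After $t$ rounds, the dataset $\mathcal D_t$ consists of $N=nt$ pairs $(x^{(k)},a^{(k)})$. Any adaptive selection rule is allowed: we require only that the noise $\epsilon^{(k)}$ be independent of $a^{(k)}$ and the earlier data, jointly. Norms of vectors are Euclidean and logarithms are natural.

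## 3 The Acquisition Function

The noisy optimality gap of an intervention $a$ is
$$g(a)=\|a+\bar\epsilon-(I-B)\mu^*\|^2,$$
where $\bar\epsilon\sim\mathcal N(0,\Sigma/n)$ is fresh noise. Let $\hat B=\mathbb E(B\mid\mathcal D_t)$. For a candidate $a'$, put $\bar x=(I-\hat B)^{-1}a'$, and let $\mathcal D_t(a')$ be $\mathcal D_t$ together with $n$ copies of the hypothetical sample $(\bar x,a')$.

**Definition 1** ([1]). The CIV of $a'$ is the average of $\mathrm{Var}(g(a)\mid\mathcal D_t(a'))$ over $a$ uniform in $\mathcal A$.

### 3.1 Theoretical Results

Theorem 1 says that the information a new sample carries about $g(a)$ is at least a constant times the fraction of the variance it removes. Theorem 2 says that, after removal of an additive constant, CIV decays like $1/t$ while its gradient and Hessian are $O(1/t^2)$. The two theorems are numbered as in [1] and stated in *Methods*. Their proofs are in Supplementary Information A and B. The explicit constant is treated in Supplementary Information C, which neither proof needs.

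## 4 Discussion

The short proofs also clarify the content of the theorems. The information bound is useful only if its constant is positive. The constant constructed in [1] need not be, and Proposition 2 supplies a positive one for known noise variances. We do not know whether an absolute constant exists for unknown variances.

The derivative bounds hold at every intervention, not only at $a^*$. They therefore do not imply that the selected interventions converge to $a^*$; see Remark 1.

## Methods

### Posterior of the Edge Weights

Unless stated otherwise, $\Sigma$ is known, as in Theorem 2 of [1]. Under the prior, the vectors $B_i\sim\mathcal N(m_i^0,\sigma_i^2(\Lambda_i^0)^{-1})$ are independent, with $\Lambda_i^0\succ0$. The selection rule contributes no factor involving $B$, so the likelihood is proportional to
$$\prod_{i,k}\exp\Big(-\big(x_i^{(k)}-a_i^{(k)}-B_i^\top x^{(k)}_{\mathrm{pa}(i)}\big)^2/2\sigma_i^2\Big).$$
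Completing the square shows that, given $\mathcal D_t$, the $B_i$ are independent with laws $\mathcal N(m_i,\sigma_i^2\Lambda_i^{-1})$, where
$$\Lambda_i=\Lambda_i^0+\sum_{k=1}^N x^{(k)}_{\mathrm{pa}(i)}x^{(k)\top}_{\mathrm{pa}(i)},\qquad
m_i=\Lambda_i^{-1}\Big(\Lambda_i^0m_i^0+\sum_{k=1}^N\big(x_i^{(k)}-a_i^{(k)}\big)x^{(k)}_{\mathrm{pa}(i)}\Big).\tag{1}$$

### Closed Form of CIV

Put $b=(I-\hat B)\mu^*$ and
$$v_i=\sigma_i^2\,\mu_{\mathrm{pa}(i)}^{*\top}\big(\Lambda_i+n\,\bar x_{\mathrm{pa}(i)}\bar x_{\mathrm{pa}(i)}^\top\big)^{-1}\mu^*_{\mathrm{pa}(i)},\qquad w_i=\frac{\sigma_i^2}{n}+b_i^2+\frac1p,$$
with $v_i=0$ if $i$ has no parents.

**Proposition 1** ([1]). *Up to an additive term independent of $a'$, CIV is twice*
$$h(a',\mathcal D_t)=\sum_{i=1}^p\big(v_i^2+2w_iv_i\big).\tag{2}$$

*Proof.* The hypothetical samples add $n\bar x_{\mathrm{pa}(i)}\bar x_{\mathrm{pa}(i)}^\top$ to $\Lambda_i$. They leave $m_i$ unchanged, because $\bar x_i-a_i'=m_i^\top\bar x_{\mathrm{pa}(i)}$. Now
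$$g(a)=\sum_iW_i^2,\qquad W_i=a_i+\bar\epsilon_i-\mu_i^*+B_i^\top\mu^*_{\mathrm{pa}(i)}.\tag{3}$$
Given $\mathcal D_t(a')$, the $W_i$ are independent Gaussians with means $d_i=a_i-b_i$ and variances $s_i=v_i+\sigma_i^2/n$. So $g(a)$ has variance $\sum_i(2s_i^2+4s_id_i^2)$. The average of $d_i^2$ over the sphere is $b_i^2+1/p$. ∎

### Mutual Information Bound

Fix $a$ and condition on $\mathcal D_t$. Let $x'$ be a new sample from the posterior predictive distribution of $a'$. The relative decay of the uncertainty is
$$R(a')=1-\frac{\mathbb E\,\mathrm{Var}(g(a)\mid x')}{\mathrm{Var}\,g(a)}.$$

For each $a'$, let $U$ be any function of $x'$ with law $\mathcal N(0,I)$, in any dimension. When $R(a')>0$, let $r(a')$ be the vector of correlations between the coordinates of $U$ and $\mathbb E(g(a)\mid x')$.

The choice made in [1] is the Rosenblatt transform [3], $U_j=\Phi^{-1}(F_j(x_j'\mid x'_1,\dots,x'_{j-1}))$. Here $F_j$ is the conditional distribution function and $\Phi$ is the standard normal one. This choice is admissible whenever $x'$ has a density, since each $U_j$ is then standard normal given the earlier coordinates.

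**Theorem 1.** *For any posterior model and any quantity $g(a)$ with finite positive variance, and for all $a'\in\mathcal A$,*
$$I(g(a);x'\mid a',\mathcal D_t)\ \ge\ \rho^2R(a'),\tag{4}$$
*where $\rho^2=\frac12\inf\{\|r(a'')\|^2: a''\in\mathcal A,\ R(a'')>0\}$ does not depend on $a'$. If $R\equiv0$, any constant will do.*

With the Rosenblatt transform, $\rho^2$ is exactly the constant constructed in [1]. The theorem covers unknown noise variances as well. If the quantity of interest and the sample are jointly Gaussian, as in Bayesian linear regression, we may take $U$ to be the standardized conditional mean. This recovers $\rho^2=1/2$.

### Consistency of CIV

Derivatives below are taken with respect to $a'\in\mathbb R^p$.

**Theorem 2.** *If $\mu^*_{\mathrm{pa}(i)}=0$ for all $i$, then $h\equiv0$. Otherwise, for every true $B$ and every selection rule, almost surely as $t\to\infty$,*
$$h(a',\mathcal D_t)=\Theta(1/t),\qquad\|\nabla h(a',\mathcal D_t)\|=O(1/t^2),\qquad\|\nabla^2h(a',\mathcal D_t)\|=O(1/t^2),$$
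*uniformly for $a'$ in any bounded set. In particular, $\|\nabla h(a^*,\mathcal D_t)\|=O(1/t^2)$ and $\nabla^2h(a^*,\mathcal D_t)\succeq-O(1/t^2)I$.*

# Supplementary Information

## A Proof of the Mutual Information Bound

We start with the easy half of the Donsker–Varadhan formula [2].

**Lemma 1.** *Let $P$ be the joint law of two random variables and $Q$ the product of its marginals. If $f$ is $P$-integrable and $\mathbb E_Qe^f\le1$, then their mutual information is at least $\mathbb E_Pf$.*

*Proof.* We may assume the information is finite. It then equals $\mathbb E_P\log\ell$ with $\ell=dP/dQ$. By Jensen's inequality,
$$\mathbb E_P\log(e^f/\ell)\le\log\mathbb E_P(e^f/\ell)\le\log\mathbb E_Qe^f\le0.\qquad∎$$

*Proof of Theorem 1.* Let $Z$ be $g(a)$ standardized to mean $0$ and variance $1$, and put $Y=\mathbb E(Z\mid x')$. By the law of total variance, $R(a')=\mathbb EY^2$, and we may assume this is positive. Since $U$ is a function of $x'$,
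$$c:=\mathbb E(ZU)=\mathbb E(YU)=\sqrt{R(a')}\;r(a').$$
Take
$$f=Z\,c^\top U-\tfrac12Z^2\|c\|^2.$$
Under $Q$, the vector $U$ is standard Gaussian and independent of $Z$, so $\mathbb E_Q(e^f\mid Z)=1$. Lemma 1 gives
$$I(g(a);x'\mid a',\mathcal D_t)\ \ge\ \mathbb E_Pf=\|c\|^2-\tfrac12\|c\|^2=\tfrac12\|r(a')\|^2R(a').\qquad∎$$

## B Proof of Consistency

We use one textbook fact, the strong law of large numbers in the following form [4, Theorem 5.1.2]: *if $\xi_1,\xi_2,\dots$ are centered and uncorrelated with uniformly bounded variances, then $N^{-1}\sum_{k\le N}\xi_k\to0$ almost surely.*

*Proof of Theorem 2.* If every $\mu^*_{\mathrm{pa}(i)}$ is zero, then so is every $v_i$, and $h\equiv0$. Assume otherwise.

**(i) The rescaled posterior stays in a compact set.** Put $y^{(k)}=a^{(k)}+\epsilon^{(k)}$. Each entry of $y^{(k)}y^{(k)\top}-a^{(k)}a^{(k)\top}-\Sigma$ has bounded variance and has mean zero given the past, so the strong law applies. Since $x^{(k)}=(I-B)^{-1}y^{(k)}$, almost surely
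$$\frac1N\sum_{k}x^{(k)}x^{(k)\top}=(I-B)^{-1}\Big(\Sigma+\frac1N\sum_ka^{(k)}a^{(k)\top}+o(1)\Big)(I-B)^{-\top}.$$
The average of the $a^{(k)}a^{(k)\top}$ lies between $0$ and $I$, and $\Sigma\succ0$. So the eigenvalues of the left side eventually lie between two positive constants. The same holds for its principal submatrices, and hence for $P_i:=\Lambda_i/t$.

In particular $\sum_k\|x^{(k)}\|^2=O(t)$. By Cauchy–Schwarz, the sum defining $m_i$ in (1) is $O(t)$, so $m_i=O(1)$. Thus $\theta_t=(P_i,m_i)_i$ eventually stays in a compact set $K$ on which every $P_i$ is positive definite.

**(ii) The candidate enters only through a factor $1/t$.** For $\tau\ge0$ and any $\theta=(P_i,m_i)_i$ with $P_i\succ0$, define
$$F(\tau,\theta,a')=\sum_i(\tau f_i^2+2w_if_i),\qquad f_i=\sigma_i^2\,\mu_{\mathrm{pa}(i)}^{*\top}\big(P_i+\tau n\,\bar x_{\mathrm{pa}(i)}\bar x_{\mathrm{pa}(i)}^\top\big)^{-1}\mu^*_{\mathrm{pa}(i)}.$$
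Here $w_i>0$ is a polynomial in the $m_j$. Also $\bar x$ is a polynomial in the $m_j$ and $a'$, because acyclicity gives $\det(I-\hat B)=1$. The inverted matrices are positive definite, so $F$ is smooth. It is positive because some $\mu^*_{\mathrm{pa}(i)}\ne0$. By (2),
$$h(a',\mathcal D_t)=\frac1t\,F\Big(\frac1t,\theta_t,a'\Big).$$

Let $\mathcal B$ be any closed ball. On the compact set $[0,1]\times K\times\mathcal B$, the function $F$ lies between two positive constants, so $h=\Theta(1/t)$.

At $\tau=0$, the function $F$ does not depend on $a'$, so $\nabla F$ and $\nabla^2F$ vanish there. By the mean value theorem in $\tau$, both are $O(\tau)$ uniformly on the same compact set. Hence $\nabla h$ and $\nabla^2h$ are $O(1/t^2)$. ∎

**Remark 1** (The role of $a^*$). Consider the graph $1\to2$ with $\mu_1^*\neq0$. Then $v_1=0$ and $v_2=\sigma_2^2(\mu_1^*)^2/(\Lambda_2+n(a_1')^2)$. The minimizers of $h$ on the circle are $\pm(1,0)$ for every $t$, whatever $a^*$ is. This two-node behavior is also noted in the supplement of [1].

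**Remark 2** (Unknown variances). Give each $\sigma_i^2$ an independent inverse-gamma prior, as in [1]. The posterior adds $N/2$ to its shape parameter. It adds to the scale parameter half of
$$\min_\beta\Big\{\sum_k\big(x_i^{(k)}-a_i^{(k)}-\beta^\top x^{(k)}_{\mathrm{pa}(i)}\big)^2+(\beta-m_i^0)^\top\Lambda_i^0(\beta-m_i^0)\Big\}.$$
This minimum is $\Theta(t)$. Indeed, step (i) with each $a_i^{(k)}$ replaced by $0$ shows that the Gram matrix of the vectors $(x^{(k)}_{\mathrm{pa}(i)},x^{(k)}_i-a^{(k)}_i)$ has eigenvalues $\Theta(t)$.

The hypothetical samples add $n/2$ to the shape and nothing to the scale. So, given $\mathcal D_t(a')$, the numbers $\gamma_i=\mathbb E\sigma_i^2$ and $\kappa_i=3\mathbb E\sigma_i^4-\gamma_i^2$ are $\Theta(1)$ and independent of $a'$. With $u_i=v_i/\sigma_i^2$, Gaussian moments give
$$\mathrm{Var}(W_i^2)=\kappa_i(u_i+1/n)^2+4\gamma_i(u_i+1/n)(a_i-b_i)^2.$$
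Up to an additive term independent of $a'$, CIV is again a combination of the $u_i$ and $u_i^2$ with coefficients $\Theta(1)$. Step (ii) applies once $\gamma_i$ and $\kappa_i$ are included in $\theta$.

## C Evaluation of the Constant

This section goes beyond the results of [1].

**Proposition 2.** *For the linear Gaussian model with known $\Sigma$, inequality (4) holds with $\rho^2=1/21$, for every graph, dataset, $a$ and $a'$.*

*Proof.* Condition on $\mathcal D_t$ and keep $Z$, $Y$ and $R=\mathbb EY^2$ from Section A. The $W_i$ in (3) are independent, with laws $\mathcal N(d_i,s_i)$, say. Put $S^2=\mathrm{Var}\,g(a)$ and $\pi_i=(2s_i^2+4s_id_i^2)/S^2$, so that $\sum_i\pi_i=1$.

**(i) A test function.** For $W\sim\mathcal N(d,s)$ and $2|\lambda|s<1$,
$$\log\mathbb Ee^{\lambda(W^2-\mathbb EW^2)}=-\lambda s-\tfrac12\log(1-2\lambda s)+\frac{2\lambda^2sd^2}{1-2\lambda s}\le\frac{\lambda^2(s^2+2sd^2)}{1-2|\lambda|s}.$$
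Summing over $i$ and using $2s_i\le\sqrt2S$, we get
$$\log\mathbb Ee^{\lambda Z}\le\psi(\lambda):=\frac{\lambda^2}{2(1-\sqrt2|\lambda|)}\qquad\text{for }\sqrt2|\lambda|<1.$$
Apply Lemma 1 to $f=\lambda Z-\psi(\lambda)$ with $\lambda=Y/(1+\sqrt2|Y|)$, which is a function of $x'$. Together with Cauchy–Schwarz, this gives, for $R>0$,
$$I(g(a);x'\mid a',\mathcal D_t)\ \ge\ \frac12\,\mathbb E\frac{Y^2}{1+\sqrt2|Y|}\ \ge\ \frac{R^2}{2(R+\sqrt2\,\mathbb E|Y|^3)}.\tag{5}$$

**(ii) A martingale.** Order the nodes topologically and let $\mathcal F_i=\sigma(x'_1,\dots,x'_i)$. Write $\epsilon'$ for the noise in $x'$. The triples $(B_i,\epsilon_i',\bar\epsilon_i)$ are independent. Hence, given $\mathcal F_{i-1}$, the pair $(W_i,x_i')$ is Gaussian and $W_i$ still has law $\mathcal N(d_i,s_i)$.

Let $V_i$ be $x_i'$ standardized given $\mathcal F_{i-1}$, and put
$$\delta_i=\mathrm{Cov}(W_i,V_i\mid\mathcal F_{i-1})=\frac{\sigma_i\,\mu^{*\top}_{\mathrm{pa}(i)}\Lambda_i^{-1}x'_{\mathrm{pa}(i)}}{\big(1+x'^{\top}_{\mathrm{pa}(i)}\Lambda_i^{-1}x'_{\mathrm{pa}(i)}\big)^{1/2}}.$$
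Then $\delta_i^2\le s_i$, and $W_i$ has law $\mathcal N(d_i+\delta_iV_i,\,s_i-\delta_i^2)$ given $\mathcal F_i$. Later coordinates of $x'$ are functions of $x'_1,\dots,x'_i$ and the later triples, so they do not change this law. Therefore
$$Y=\sum_iD_i,\qquad D_i=\frac{2d_i\delta_iV_i+\delta_i^2(V_i^2-1)}{S}.\tag{6}$$
The $D_i$ are martingale differences with $q_i:=\mathbb E(D_i^2\mid\mathcal F_{i-1})\le\pi_i$.

**(iii) The fourth moment.** For standard normal $V$,
$$\mathbb E\big(\alpha V+\beta(V^2-1)\big)^4=3\alpha^4+60\alpha^2\beta^2+60\beta^4\le15(\alpha^2+2\beta^2)^2.$$
So $\mathbb E(D_i^4\mid\mathcal F_{i-1})\le15q_i^2\le15\pi_iq_i$. With $Y_i=D_1+\dots+D_i$,
$$\begin{aligned}\mathbb EY_i^4-\mathbb EY_{i-1}^4&=\mathbb E\big(6Y_{i-1}^2D_i^2+4Y_{i-1}D_i^3+D_i^4\big)\le\mathbb E\big(8Y_{i-1}^2D_i^2+3D_i^4\big)\\&\le45\pi_i\big(\mathbb EY_{i-1}^2+\mathbb Eq_i\big)\le45\pi_iR.\end{aligned}$$
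Summing gives $\mathbb EY^4\le45R$, so $\mathbb E|Y|^3\le\sqrt{45}\,R$ by Cauchy–Schwarz. Substitute this in (5) and note that $2(1+\sqrt{90})<21$. ∎

**Remark 3** (The original constant). Suppose $\Sigma$ is known and some $\mu^*_{\mathrm{pa}(i)}\ne0$. Then $\delta_i\neq0$ almost surely, so $R>0$ by (6). Let $a'$ be the unit vector at a sink. The law of $x'-a'=(I-B)^{-1}\epsilon'$ is symmetric. Reflecting $x'$ about $a'$ changes the sign of every $\delta_j$ and $V_j$, so it fixes $Y$. It also changes the sign of the Rosenblatt transform, in any coordinate order. Hence $r(a')=0$, and the constant constructed in [1] is zero when $\mathcal A$ is the sphere.

## D Related Works

**Correlation bounds.** The closest work is [1], to which the model, Proposition 1, both theorems and the use of a Gaussian transform of $x'$ are due. Its proof of Theorem 1 rests on the comparison inequality $I\ge-\frac12\log(1-\|c\|^2)$. Bounds of this type appear in Foster and Grassberger [5] and in Bowsher and Voliotis [6, Lemma 3], and are combined with Gaussian transforms in [6, 7]. The inequality $I\ge\frac12\|c\|^2$ is a consequence and is not new. Section A shows that it is all one needs, and obtains it directly.

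**Variational bounds.** Combining Lemma 1 with a moment generating function is a standard technique, used for sub-Gaussian variables in [8, 9] and for general tails in [10]. In Section C, the chi-square estimate follows the method of Laurent and Massart [11], and the fourth moment bound is an elementary estimate of Burkholder–Rosenthal type [12].

**Sequential design.** Controlling adaptive regression through the extreme eigenvalues of the Gram matrix is classical [13]. So is treating one further observation as an $O(1/t)$ perturbation of the normalized information matrix [14]. Section B applies these two ideas to CIV, where the exogenous noise supplies the eigenvalue bound under every selection rule.
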